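# The Price of Arrival Order for User-Side Fairness in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender is fair on the user side if two groups of users end up with nearly the same mean reward. Huang et al. proposed Fair-LinUCB for this purpose, gave a regret bound of order $d\sqrt T\log T$, and reported that its fairness is robust to the order in which the groups arrive. We study what any algorithm can achieve for each order. Group sizes and context distributions are known, mean rewards are nonnegative, the learner may recommend nothing, and either group's items suffice to estimate the whole parameter. Regret is taken against the best fair policy, and unfairness is the expected absolute difference of the realized group means.

For every order we prove an explicit trade-off between regret and unfairness. An algorithm that does not know the order matches it, up to logarithmic factors and an additive term of the order of the per-user regret. Suppose the groups have equal size, $T\ge 2d^2$, and $m$ users must be deleted to make one group precede the other. Then the minimax value of the larger of regret and $T$ times unfairness is $\tilde\Theta(\min\{dT/\sqrt m,\,(dT)^{2/3}\})$. The dependence on $d$ comes from an $\Omega(d^2/\epsilon^2)$ lower bound for estimating the optimal value of a linear bandit. If only the expected group means must agree, regret and violation $\tilde O(d\sqrt T)$ are attainable for equal groups in every order.

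## 1 Introduction

Contextual bandits personalize recommendations by learning from feedback, and some groups of users may gain more from this than others. Huang, Labille, Wu, Lee and Heffernan [1] ask that two groups receive the same mean reward. Their Fair-LinUCB adds a fairness term to the LinUCB index. They give a regret bound of $O(d\sqrt T\log T)$ and assess fairness by experiment. One experiment presents all training users of one gender before those of the other, and finds that the rewards still balance.

This suggests a natural strengthening of [1]: keep regret $\tilde O(d\sqrt T)$, and prove a reward difference of $\tilde O(d/\sqrt T)$ for every arrival order. Regret must then be measured against the best fair policy, since the unconstrained optimum may itself be unfair. Square-root guarantees of this kind are known when users are i.i.d. [11]. We show that the strengthening is impossible, and we determine what replaces it.

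*Table 1: Mean rewards in two worlds that are hard to tell apart.*

| Video | Available to | World I | World II |
|---|---|---|---|
| 1 | first group | $0.50$ | $0.50$ |
| 2 | first group | $0.25$ | $0.25-\epsilon$ |
| 3 | second group | $0.50$ | $0.50-\epsilon$ |

Table 1 illustrates the difficulty. Suppose that the first group leaves before the second arrives. In World I, every student should get the best video. In World II, the first group's mean must be lowered by $\epsilon$. The only way to tell the worlds apart in time is to show the poor Video 2 about $1/\epsilon^2$ times. So the learner must pay $1/\epsilon^2$, give up $\epsilon T$ as a precaution, or accept a difference of $\epsilon$.

This example does not reveal the dependence on the dimension, or what happens in partly mixed orders. There, early users of the second group supply information and late users of the first group leave room for correction. Let $n_s$ be the size of group $s$. Let $h_s(k)$ count the users of the other group who arrive before the last $k$ users of group $s$. For a per-user regret budget $\rho$, define

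$$\Gamma(\rho)=\max_{s}\ \max_{1\le k\le n_s}\ \min\left\{\frac{d}{\sqrt{\rho n_s+h_s(k)}},\ \frac{d^2}{\rho k}\right\}.\tag{1}$$

Under the assumptions of Section 4.1, we make three contributions.

1. **A lower bound for every order.** For $d/\sqrt{\min_s n_s}\le\rho\le1$, per-user regret $\rho$ forces a reward difference of at least $c\,\Gamma(\rho)-\rho$. This holds even if the order is known and the regret bound is required only where the unconstrained optimum is fair.
2. **A matching algorithm.** Without knowing the order, it attains this trade-off up to logarithmic factors and an additive $O(\rho)$. Take equal groups, one after the other, with $T/d^2$ above a polylogarithmic threshold. The best reward difference at regret $\tilde\Theta(d\sqrt T)$ is then $\tilde\Theta(\sqrt d\,T^{-1/4})$. Reducing the difference to $\tilde O(d/\sqrt T)$ requires regret $\Omega((dT)^{2/3})$.
3. **A separation of two definitions.** Fairness is defined in [1] through expected group means, but evaluated through realized ones. The bounds above concern realized means. For expected means, a lottery removes the effect of the order.

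## 2 Related Work

### 2.1 Linear Bandits and Value Estimation

LinUCB is due to Li et al. [3]. Its $\tilde O(d\sqrt T)$ analysis is in [2], and the matching lower bound is in [4]. Costly information produces $T^{2/3}$ regret in partial monitoring [5], and an inverse square-root trade-off between regret and estimation error in adaptive experiments [6]. Table 1 uses the same mechanism.

To obtain the dependence on $d$, we need the cost of estimating a group's optimal *value*. This can be much cheaper than learning its optimal policy, as Kong, Valiant and Brunskill [7] showed for Gaussian contexts. Lee et al. [8] showed that a sample size sublinear in $d$ is impossible in general. Our Lemma 6 gives the bound $\Omega(d^2/\epsilon^2)$ against adaptive sampling. We know of no earlier bound for this problem that is quadratic in $d$. The proof adapts the soft covering argument from information theory [9] to a test that knows the codebook.

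### 2.2 Fairness-aware Sequential Decisions

Chohlas-Wood et al. [10] study contextual bandits that balance spending between groups. The closest guarantees to ours are those of Chzhen, Giraud, Li and Stoltz [11]. They equalize average costs between groups to a tolerance of order $T^{-1/2}$, up to logarithms, for i.i.d. contexts. Xue et al. [12] obtain optimal rates under individual fairness, also for i.i.d. contexts.

For adversarial sequences, one generally cannot compete with the best constrained policy in hindsight [13, 14]. In our setting each group is stationary and the parameter is learnable throughout. Only the interleaving is arbitrary, and we give a rate for each interleaving. Other work constrains how decisions may change over time [15], or divides the cost of exploration between groups [16].

## 3 Preliminary

Bold letters denote vectors, and $\|\mathbf x\|_A^2=\mathbf x^{\mathrm T}A\mathbf x$. The positive constants $c,C$ may change from line to line. They depend at most on the constant $\kappa$ of Section 4.1.

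### 3.1 LinUCB Algorithm

In round $t$ the learner sees a finite *menu* $\mathcal X_t\subset\mathbb R^d$ of feature vectors. It chooses $\mathbf x_t\in\mathcal X_t$ and receives $r_t=\langle\boldsymbol\theta^*,\mathbf x_t\rangle+\eta_t$. LinUCB maximizes $\langle\hat{\boldsymbol\theta},\mathbf x\rangle+\alpha_t\|\mathbf x\|_{A^{-1}}$ over the menu. Here $\hat{\boldsymbol\theta}$ is the ridge estimate and $A=I+\sum_{i<t}\mathbf x_i\mathbf x_i^{\mathrm T}$. We take $\alpha_t$ to be the confidence radius of [2] with failure probability $T^{-3}$.

### 3.2 Regret Bound of LinUCB and Concentration

**Lemma 1** ([2], Theorem 3). *Suppose that $\boldsymbol\theta^*$ and all features have norm at most $1$, and that the noise is conditionally $1$-sub-Gaussian. With probability at least $1-T^{-3}$, for all $j\le T$, LinUCB satisfies*
$$\sum_{t\le j}\Big(\max_{\mathbf x\in\mathcal X_t}\langle\boldsymbol\theta^*,\mathbf x\rangle-\langle\boldsymbol\theta^*,\mathbf x_t\rangle\Big)\le Cd\sqrt j\,\ln T .$$

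**Lemma 2** ([17], Corollary 7). *Let $X_1,\dots,X_j$ be martingale differences in $\mathbb R^d$. Suppose that $\Pr(\|X_i\|_2\ge u\mid\text{past})\le2e^{-u^2/(2a^2)}$ for all $u>0$. With probability at least $1-\delta$, we have $\|\sum_iX_i\|_2\le Ca\sqrt{j\ln(2d/\delta)}$.*

## 4 Fair Contextual Bandits under an Arbitrary Arrival Order

### 4.1 Problem Formulation

User $t$ belongs to a group $s_t\in\{+,-\}$, which the learner sees on arrival. The *order* $(s_1,\dots,s_T)$ is fixed in advance. We write $s'$ for the group other than $s$, and $n=\min(n_+,n_-)$. Throughout, $d\ge2$, $n\ge d^2$, and $\kappa\ge3$ is a fixed constant. An *instance* satisfies three assumptions.

1. The parameter and all features have norm at most $1$. All mean rewards are nonnegative. The noise is conditionally $1$-sub-Gaussian.
2. Each menu is drawn from $P_{s_t}$, independently of the past, and contains $\mathbf 0$, which means recommending nothing. The learner knows $n_+,n_-,P_+,P_-$.
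3. Each group $s$ has a known *probing policy*, a randomized map from menus to features. Its matrix $\Sigma_s=\mathbb E[\mathbf x\mathbf x^{\mathrm T}]$ is invertible, and $\|\mathbf x\|^2_{\Sigma_s^{-1}}\le\kappa d$ for every feature offered to either group.

Assumption 2 makes parity feasible. Together with Assumption 3, it lets the learner estimate what a group can achieve before that group arrives.

Define
$$V_s(\boldsymbol\theta)=\mathbb E_{\mathcal X\sim P_s}\max_{\mathbf x\in\mathcal X}\langle\boldsymbol\theta,\mathbf x\rangle,\qquad V_s=V_s(\boldsymbol\theta^*),\qquad V^*=\min(V_+,V_-).$$
The largest mean reward that a policy can give equally to both groups is $V^*$. Let $\bar r^s$ be the average reward received by group $s$. We measure a learner by
$$\mathrm{Reg}=\max_s\big(V^*-\mathbb E\,\bar r^s\big),\qquad \mathrm{Gap}=\mathbb E\,|\bar r^+-\bar r^-| .$$
Gap is the expectation of the reward difference reported in the experiments of [1].

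The total regret $R_T=TV^*-\mathbb E\sum_tr_t$ is at most $T\cdot\mathrm{Reg}$. When $V_+=V_-$, it is the ordinary regret against the unconstrained optimum, and for equal groups $\mathrm{Reg}\le2R_T/T$. Our lower bounds use regret only on such instances. For equal groups, all results therefore hold for $R_T/T$ as well, up to constants.

Let $\bar\mu^s\in[0,1]$ be the average of $\langle\boldsymbol\theta^*,\mathbf x_t\rangle$ over group $s$. The noise terms are martingale differences of variance at most $1$, so
$$\mathbb E|\bar r^s-\bar\mu^s|\le1/\sqrt{n_s}.\tag{2}$$

Formally, $h_s(k)$ is the number of users of $s'$ who precede the $(n_s-k+1)$-th user of $s$. The function $\Gamma$ in (1) is nonincreasing, and $\Gamma(\rho/a)\le a\,\Gamma(\rho)$ for $a\ge1$.

### 4.2 Paced-LinUCB Algorithm

For a sufficiently large constant $C_0$, put
$$\ell=C_0\kappa\ln T,\qquad\beta=\ell d,\qquad\sigma=6\beta/\sqrt n .$$
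Before looking at a user's menu, the algorithm selects one of three modes.

- **Serve:** take one step of a copy of LinUCB that is run only on the served users of this group.
- **Probe:** use this group's probing policy.
- **Skip:** choose $\mathbf 0$.

After $j$ users of group $s$ have been served, their average reward is an estimate of $V_s$. After $j$ users of group $s$ have been probed, let $\hat{\boldsymbol\theta}=\Sigma_s^{-1}\frac1j\sum\mathbf x_tr_t$, summing over those users. Then $V_+(\hat{\boldsymbol\theta})$ and $V_-(\hat{\boldsymbol\theta})$ are estimates of $V_+$ and $V_-$.

Around each estimate we place an interval of radius $\beta/\sqrt j$. Let $L_s$ be the largest lower endpoint obtained so far for $V_s$, and $U_s$ the smallest upper endpoint. Initially $L_s=0$ and $U_s=1$.

At the start of a round, let $g_s$ be the total reward of group $s$ so far, divided by $n_s$. Let $f_s$ be the fraction of group $s$ not yet handled, which includes the current user if that user is in $s$. For an exploration budget $\omega$, define the forecast
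$$F_s=g_s+f_sL_s-4\omega\cdot\mathbf 1\{\text{group }s\text{ has not finished Phase 2}\}.$$

> **Algorithm 1: Paced-LinUCB**
>
> Input: $\omega\in[\sigma,1]$ and a rule, O or P. Set $W=0$. In each round $t$, with $s=s_t$:
>
> 1. Set $W\leftarrow\max\{W,\min(F_+,F_-)\}$.
> 2. *Phase 1.* If $g_s$ has never reached $2\omega$, serve. Let $J_s$ count these rounds.
> 3. *Phase 2.* Otherwise, if fewer than $J_s$ users of $s$ have been probed, probe.
> 4. *Phase 3.* Otherwise, skip if the chosen condition holds, and serve if it does not.
>    - Rule O: $g_s+f_sL_s\ge\min(U_+,U_-)$.
>    - Rule P: $g_s\ge W$.

Phase 1 finds how many probes the group can afford. The optimistic Rule O skips as soon as it is safe, which keeps later users available for corrections. The pessimistic Rule P serves a group only up to a level that both groups can still reach.

### 4.3 Regret and Fairness Analysis

**Theorem 1.** *Let $\omega\in[\sigma,1]$ and $D=32(\omega+\ell^2\Gamma(\omega))$. For every order and every instance:*

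*(a) Rule O has $\mathrm{Reg}\le6\omega$ and $\mathrm{Gap}\le D$.*

*(b) Rule P has $\mathrm{Reg}\le D$ and $\mathrm{Gap}\le11\omega$. If $V^*\ge2D$, it has $\mathrm{Gap}\le4\sigma$.*

*Proof.* We use three lemmas. Note that $1/n_s\le\sigma\le\omega$.

**Lemma 3.** *Consider any algorithm that selects one of the three modes before seeing the menu. There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold.*

*(E1) Take any stretch of consecutive users of group $s$, of whom $i$ are served and $j$ are probed. Over this stretch, the change in $g_s$ lies in $[\,iV_s/n_s-\sigma,\ (i+j)V_s/n_s+\sigma\,]$.*

*(E2) Every estimate based on $j$ users is within $\beta/\sqrt j$ of its target. Hence $L_s\le V_s\le U_s$. Moreover, $U_s-L_s\le2\beta/\sqrt j$ once $j$ users of $s$ have been served, or $j$ users of either one group have been probed.*

*Proof.* Fix a group and a mode. The mode is selected before the menu is seen, so each of the following is a martingale difference sequence along those rounds.

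- For served users, $\max_{\mathbf x\in\mathcal X_t}\langle\boldsymbol\theta^*,\mathbf x\rangle-V_s+\eta_t$.
- For probed users, $r_t-\nu_s$, where $\nu_s\in[0,V_s]$ is the mean reward of the probing policy.
- For skipped users, $\eta_t$.
- For probed users, the vector $\Sigma_s^{-1/2}\mathbf x_tr_t-\Sigma_s^{1/2}\boldsymbol\theta^*$, whose norm is at most $\sqrt{\kappa d}\,(2+|\eta_t|)$.

Pad these sequences with zeros. Apply Lemma 2 to every prefix with $\delta=T^{-3}$, and Lemma 1 to both copies of LinUCB. The total failure probability is at most $(4T+2)T^{-3}\le1/T$.

Outside the failure event, the first $j$ served, probed and skipped rewards sum to within $\beta\sqrt j$ of $jV_s$, $j\nu_s$ and $0$, respectively. A stretch is a difference of two prefixes in each of three modes. Its error is thus at most $6\beta\sqrt{n_s}\le\sigma n_s$, which gives (E1).

The served estimates are covered by the same bound. The vector sequence gives $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_{\Sigma_s}\le C\sqrt{\kappa d\ln T/j}$. By Assumption 3, every offered feature then has $|\langle\hat{\boldsymbol\theta}-\boldsymbol\theta^*,\mathbf x\rangle|\le\beta/\sqrt j$. This gives (E2). ∎

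By (2), every random variable $Y\in[0,1]$ satisfies
$$\mathbb E\big[|\bar r^s-Y|\,\mathbf 1_{\mathcal E^c}\big]\le1/T+1/\sqrt{n_s}\le\sigma/2.\tag{3}$$
We argue on $\mathcal E$ from now on, and use (3) to pass to expectations.

**Lemma 4.** *If group $s$ finishes Phase 1, then $\omega\le J_sV_s/n_s\le4\omega$. Once it finishes Phase 2, both groups $u$ satisfy*
$$U_u-L_u\le2\beta\sqrt{\frac{V_s}{\omega n_s}}\le\frac13\sqrt{\omega V_s}\le\frac{V_s}3.\tag{4}$$
*If no user of $s$ is served in Phase 3, then $\bar r^s\le9\omega$.*

*Proof.* By (E1), we have $2\omega\le J_sV_s/n_s+\sigma$ and $(J_s-1)V_s/n_s-\sigma<2\omega$. This proves the first claim, which also implies $V_s\ge\omega$. Inequality (4) follows from (E2) with $j=J_s$ and from $2\beta/\sqrt{n_s}\le\omega/3$.

For the last claim, if Phase 1 never ends then $\bar r^s<2\omega$. Otherwise at most $2J_s$ users are served or probed, so (E1) gives $\bar r^s\le8\omega+\sigma$. ∎

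The order enters only through the next lemma.

**Lemma 5.** *Consider the start of a Phase 3 round of group $s$, with $f_s=k/n_s$. Suppose that no user of $s'$ has been skipped. If $E>0$ satisfies $E\le2(U_{s'}-L_{s'})$ and $f_sV_s\le2E$, then $E\le32\ell^2\Gamma(\omega)$.*

*Proof.* By (4), $E^2\omega n_s\le16\beta^2V_s$. Substituting $V_s\le2En_s/k$ gives $E\le32\beta^2/(\omega k)$. Substituting $V_s\le1$ gives $E^2\omega n_s\le16\beta^2$.

Of the $h_s(k)$ users of $s'$ seen so far, at least half were served or at least half were probed. So (E2) gives $E^2h_s(k)\le32\beta^2$. Adding the last two inequalities yields $E\le7\beta/\sqrt{\omega n_s+h_s(k)}$. The two bounds on $E$ prove the claim, since $\beta=\ell d$ and $\ell\ge1$. ∎

**Part (a).** We show that each group satisfies
$$V^*-5\omega\le\bar r^s\le V^*+9\omega+32\ell^2\Gamma(\omega).\tag{5}$$
Together with (3), this proves (a).

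If no user of $s$ is skipped, then (E1) and Lemma 4 give $\bar r^s\ge V_s-4\omega-\sigma$. Otherwise, at the last skip we have $g_s+f_sV_s\ge V^*$, and every later user of $s$ is served. Then $\bar r^s\ge V^*-1/n_s-\sigma$. This proves the left side of (5).

For the right side, (E1) settles the case $V_s=V^*$. Lemma 4 settles the case in which no user of $s$ is served in Phase 3. So assume $V_{s'}=V^*$, and consider the last Phase 3 round in which a user of $s$ is served. Put $E=\min(U_+,U_-)-V^*$ at that round. By (E1), Rule O and (4),
$$\bar r^s\le g_s+2\sigma\le V^*+E-\tfrac23f_sV_s+2\sigma .$$
We are done unless $E>\omega$ and $E>\frac23f_sV_s$, so assume both.

No user of $s'$ has then been skipped. Indeed, at such a skip (E1) would give
$$\min(U_+,U_-)\le g_{s'}+f_{s'}V_{s'}\le V^*+\sigma,$$
and the upper bounds never increase, contradicting $E>\omega$. Also $E\le U_{s'}-L_{s'}$. Lemma 5 now gives (5).

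**Part (b).** Let $W_T$ be the final value of $W$. We first show that both groups $u$ satisfy
$$W_T-\sigma\le\bar r^u\le\max\{9\omega,\ W_T+2\sigma\}.\tag{6}$$
For the right side, either Lemma 4 applies, or $g_u<W_T$ when the last user of $u$ is served in Phase 3. In the second case, (E1) shows that $g_u$ then grows by at most $2\sigma$.

The left side follows from (E1) if $W_T=0$. Otherwise, consider the round in which $W$ reaches $W_T$, so that $F_u\ge W_T$. If a user of $u$ is skipped from then on, then $g_u\ge W_T$ at that skip, and (E1) applies. If not, (E1) and Lemma 4 give $\bar r^u\ge F_u-\sigma$. This proves (6).

Next we show that both groups satisfy
$$\bar r^u\ge V^*-19\omega-32\ell^2\Gamma(\omega).\tag{7}$$
Let $q_u=V_u(1-z_u/n_u)$, where $z_u$ counts the users of $u$ skipped so far. By (E1) and Lemma 4,
$$q_u-5\omega\le g_u+f_uV_u\le q_u+\omega .$$
If both $q_u$ stay at least $V^*$ to the end, then (7) follows. Otherwise, consider the first round whose skip takes some $q_s$ below $V^*$. At the start of this round and of all earlier rounds, both groups satisfy
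$$F_u\ge V^*-9\omega-f_u(V_u-L_u).\tag{8}$$

Put $E=V^*-W$ at this round. Since $W$ never decreases, (6) gives $\bar r^u\ge V^*-E-\sigma$. We may therefore assume $E>18\omega$, and it suffices to check the hypotheses of Lemma 5.

At the start of the round, $q_s<V^*+\omega$ and $g_s\ge W$. Hence $f_sV_s\le E+2\omega\le2E$. Since $L_s>0$ by (4), we have $F_s>g_s\ge W\ge\min(F_+,F_-)$. Thus $F_{s'}\le W$. Write $f,g,V,L$ for the quantities of group $s'$. By (8),
$$f(V-L)\ge E-9\omega\ge E/2.\tag{9}$$

It remains to show that no user of $s'$ has been skipped. Suppose that one has, so that $s'$ has finished Phase 2. Let $N$ count its served and probed users, and put $y=NV/n_{s'}$. Lemma 4 and (E1) give $y\ge2\omega$, $g\ge0$ and $L\ge2V/3$. Since $g+fL=F_{s'}\le V^*$, we get $fV\le\frac32V^*$.

At the earlier skip, the normalized total of $s'$ was at most $y+\omega$ and at least the current value of $W$. By (8) and (4) at that round,
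$$V^*\le y+10\omega+\tfrac13\sqrt{\omega V}\le6y+\tfrac13\sqrt{\omega V}.$$
So $V^*\le12y$ or $V^*\le\frac23\sqrt{\omega V}$. In the second case, $fV^*\le\frac32(V^*)^2/V\le\frac23\omega$. In both cases, $fV^*\le12y$.

At least $N/2$ of the $N$ users share a mode, so (E2) gives $(V-L)^2\le8\beta^2/N\le\frac29\omega^2V/y$. Therefore
$$f^2(V-L)^2\le\frac{\omega^2fV^*}{3y}\le4\omega^2 .$$
By (9), $E\le4\omega$, a contradiction. So Lemma 5 applies, and (7) holds.

Finally, (6) gives $|\bar r^+-\bar r^-|\le10\omega$. If $V^*\ge2D$, then (7) puts both means above $9\omega$, and (6) gives $|\bar r^+-\bar r^-|\le3\sigma$. Applying (3) to these bounds and to (7) proves (b). ∎

### 4.4 Lower Bound

**Theorem 2.** *Fix any order and any $\rho\in[d/\sqrt n,1]$. There is a family of instances, with common deterministic menus and standard Gaussian noise, that has the following property. Suppose that a learner, which may know the order, has $\mathrm{Reg}\le\rho$ on every member with $V_+=V_-$. Then on some member,*
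$$\mathrm{Gap}+\rho\ge c\,\Gamma(\rho),$$
*where $c>0$ is an absolute constant.*

*Proof.* Let $p=d-1$ and $Q=\{\pm p^{-1/2}\}^p$. A *measurement* of $\mathbf w\in Q$ chooses $\mathbf z$ with $\|\mathbf z\|_2\le1$, and returns $\epsilon\langle\mathbf z,\mathbf w\rangle$ plus independent standard Gaussian noise. Given $\mathcal C\subseteq Q$, call $\mathbf w$ *far* if $\langle\mathbf c,\mathbf w\rangle\le1/2$ for all $\mathbf c\in\mathcal C$.

**Lemma 6.** *There is an absolute constant $c_0>0$ such that, for every $p\ge1$, some nonempty $\mathcal C\subseteq Q$ has the following property for all $\epsilon>0$. Suppose that an adaptive randomized test makes at most $c_0d^2/\epsilon^2$ measurements, and accepts each $\mathbf w\in\mathcal C$ with probability at least $3/4$. Then it accepts some far $\mathbf w$ with probability at least $1/4$.*

*Proof.* First let $p\ge p_0$, where $p_0$ is a sufficiently large absolute constant.

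*Step 1: the codebook.* Call $\{\mathbf w\in Q:\phi(\mathbf w)>0\}$ a *quadratic set* if $\phi$ is a polynomial of degree at most two. Such polynomials span a space of dimension at most $p^2$ on $Q$. So quadratic sets have VC dimension at most $p^2$, and by Sauer's lemma there are at most $(2^p+1)^{p^2}$ of them.

Draw $M=\lceil e^{p/16}\rceil$ independent uniform points of $Q$. By Hoeffding's inequality, the fraction lying in a given set differs from its uniform measure by more than $e^{-p/64}$ with probability at most $2\exp(-2e^{p/32})$. For large $p$, some draw is therefore accurate to $e^{-p/64}$ on every quadratic set. Let $\mathcal C$ be such a draw, counted with multiplicity. A uniform $\mathbf w$ fails to be far with probability at most $Me^{-p/8}\le1/8$.

*Step 2: the test gains little information.* Fix the internal randomness of the test, and pad it to exactly $N\le c_0d^2/\epsilon^2$ measurements. Let $P_{\mathbf w}$ be the law of its transcript $H$, and let $\bar P$ be the average of $P_{\mathbf w}$ over $Q$. Let $\mathbf w^{(i)}$ be $\mathbf w$ with coordinate $i$ flipped. The chain rule for relative entropy gives
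$$\sum_{i=1}^p\mathrm{KL}(P_{\mathbf w}\|P_{\mathbf w^{(i)}})=\sum_{i=1}^p\mathbb E_{P_{\mathbf w}}\sum_{t=1}^N\frac{2\epsilon^2z_{t,i}^2}{p}\le\frac{2N\epsilon^2}p.\tag{10}$$

Let $\mathbf w$ be uniform. Its coordinates are independent, so $I(\mathbf w;H)\le\sum_iI(w_i;H\mid\mathbf w_{-i})$. By convexity, the $i$-th term is at most the average of $\mathrm{KL}(P_{\mathbf w}\|P_{\mathbf w^{(i)}})$. Since $d\le2p$, we get $I(\mathbf w;H)\le8c_0p$.

Put $\psi_H(\mathbf w)=(dP_{\mathbf w}/d\bar P)(H)$ and $\Lambda=e^{p/128}$. Under the joint law of $(\mathbf w,H)$, the mean of $\ln\psi_H(\mathbf w)$ is $I(\mathbf w;H)$. Its negative part has mean at most $1$, because $x\ln(1/x)\le1$. For $c_0\le2^{-14}$ and large $p$, Markov's inequality gives
$$\Pr\big(\psi_H(\mathbf w)>\Lambda\big)\le\frac{8c_0p+1}{p/128}\le\frac18 .$$

*Step 3: the codebook looks uniform.* Because the noise is Gaussian, $\ln\psi_H$ is a quadratic polynomial in $\mathbf w$ for every transcript, however the measurements were chosen. Apply Step 1 to the sets $\{\psi_H>u\}$, and integrate over $0<u<\Lambda$. With $\mathbb E_Q$ denoting the uniform average,
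$$\frac1M\sum_{\mathbf c\in\mathcal C}\psi_H(\mathbf c)\ge\mathbb E_Q\min(\psi_H,\Lambda)-\Lambda e^{-p/64}\ge1-\mathbb E_Q\big[\psi_H\mathbf 1\{\psi_H>\Lambda\}\big]-e^{-p/128}.$$
The left side is the density, relative to $\bar P$, of the transcript law $P_{\mathcal C}$ under a random codeword. Integrating its deficit from $1$ against $\bar P$ gives
$$\mathrm{TV}(P_{\mathcal C},\bar P)\le\Pr\big(\psi_H(\mathbf w)>\Lambda\big)+e^{-p/128}\le1/4 .$$
This holds for each value of the internal randomness. So the test accepts a uniform $\mathbf w$ with probability at least $1/2$. By Step 1, it accepts some far $\mathbf w$ with probability at least $3/8$.

For $p<p_0$, take $\mathcal C=\{\mathbf c\}$ for any $\mathbf c\in Q$. The point $-\mathbf c$ is far, and $\mathrm{KL}(P_{\mathbf c}\|P_{-\mathbf c})\le2c_0p_0^2\le1/2$ for small $c_0$. Pinsker's inequality finishes the proof. ∎

In particular, consider the linear bandit with arms $\mathcal C$ and parameter $\epsilon\mathbf w$. Estimating its optimal value with error below $\epsilon/4$, with probability above $3/4$, takes more than $c_0d^2/\epsilon^2$ pulls.

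**The instances.** Let $(s,k)$ attain the maximum in (1), and write $\gamma=\Gamma(\rho)$ and $h=h_s(k)$. Since $\rho n_s\ge d^2$, we have $\gamma\le1$. If $k>n_s/32$, then $\gamma\le32d^2/(\rho n_s)\le32\rho$ and there is nothing to prove. Otherwise set
$$c_1=\min\Big\{\frac{c_0}{192},\frac1{16}\Big\},\qquad\epsilon=c_1\gamma,\qquad v=\min\Big\{\frac14,\frac{\epsilon n_s}{8k}\Big\}.$$
Then $v\ge4\epsilon$.

For $\mathbf w\in Q$, let $\boldsymbol\theta^*=2(v,\epsilon\mathbf w)$. Write $[a,\mathbf z]$ for the feature $\frac12(a,\mathbf z)$, whose mean reward is $av+\epsilon\langle\mathbf z,\mathbf w\rangle$. The menus are as follows.

- Both groups have $\mathbf 0$ and the probes $[\frac12,\pm\mathbf e_i]$ for $i\le p$. The probes have means in $[v/4,3v/4]$.
- Group $s$ also has the *standard* arm $[1,\mathbf 0]$, with mean $v$.
- Group $s'$ also has $[1-\epsilon/v,\mathbf c]$ for each $\mathbf c\in\mathcal C$, with mean $v-\epsilon+\epsilon\langle\mathbf c,\mathbf w\rangle$.

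Assumptions 1 and 2 hold. A uniformly random probe has $\Sigma=\frac14\mathrm{diag}(\frac14,\frac1p,\dots,\frac1p)$. Every offered feature therefore has $\|[a,\mathbf z]\|^2_{\Sigma^{-1}}=4a^2+p\|\mathbf z\|_2^2\le3d$, so Assumption 3 holds too.

We always have $V_s=v$. If $\mathbf w\in\mathcal C$, then $V_{s'}=v$. If $\mathbf w$ is far, then $V_{s'}\le v-\epsilon/2$.

**The reduction.** Let $Z$ be the number of users, among the first $n_s-k$ of group $s$, who do not get the standard arm. Each of them loses at least $v/4$. For $\mathbf w\in\mathcal C$, the regret bound gives $\mathbb EZ\le4\rho n_s/v$. So the event $\mathcal A=\{Z\le16\rho n_s/v\}$ has probability at least $3/4$.

A test can decide $\mathcal A$ by simulating the learner. It needs one measurement for each user of $s'$ and for each probe shown to group $s$. It rejects as soon as $Z$ exceeds the threshold, before observing that reward. Its number of measurements is at most
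$$h+\frac{16\rho n_s}v\le h+64\rho n_s+\frac{128\rho k}\epsilon\le\frac{64d^2}{\gamma^2}+\frac{128d^2}{\gamma\epsilon}\le\frac{c_0d^2}{\epsilon^2}.$$

By Lemma 6, $\Pr(\mathcal A)\ge1/4$ for some far $\mathbf w$. For this $\mathbf w$ we always have $\bar\mu^{s'}\le v-\epsilon/2$. On $\mathcal A$,
$$\bar\mu^s\ge v-\frac{(Z+k)v}{n_s}\ge v-16\rho-\frac\epsilon8 .$$
By (2) and $2/\sqrt n\le\rho$,
$$\mathrm{Gap}\ge\frac14\Big(\frac{3\epsilon}8-16\rho\Big)-\rho=\frac{3\epsilon}{32}-5\rho .$$
Hence $\mathrm{Gap}+\rho\ge3c_1\gamma/160$. ∎

Let $\tau^*(\rho)$ be the infimum of the worst-case Gap over learners whose worst-case Reg is at most $\rho$. Theorem 2, and Theorem 1(a) with $\omega=\rho/6$, give the following.

**Corollary 1.** *For every order and every $\rho\in[6\sigma,1]$,*
$$c\,\big(\rho+\Gamma(\rho)\big)\le\rho+\tau^*(\rho)\le C\ln^2T\,\big(\rho+\Gamma(\rho)\big).$$

When regret and unfairness count equally, the order matters only through its distance from a sorted order.

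**Corollary 2.** *Let $n_+=n_-=n$. Let $m$ be the least number of users whose deletion leaves one group entirely before the other, and put*
$$\rho^*=\min\big\{d/\sqrt m,\ (d^2/n)^{1/3}\big\},$$
*with $d/\sqrt0=\infty$. Every learner has $\max(\mathrm{Reg},\mathrm{Gap})\ge c\rho^*$ on some instance. A learner that knows $m$, but not the order, can guarantee $\max(\mathrm{Reg},\mathrm{Gap})\le C\rho^*\ln^2T$.*

*Proof.* Suppose that group $s$ is to come first, ending with its $(n-k+1)$-th user. We must delete its $k-1$ later users and the $h_s(k)$ earlier users of $s'$. Hence $m=\min_{s,k}(k-1+h_s(k))\le n$.

Put $u=\max\{m,(dn)^{2/3}\}\le n$. Then $\rho^*=d/\sqrt u\in[d/\sqrt n,1]$ and $\rho^*n\le u$. The minimizing pair has $k\le2u$ and $h_s(k)\le u$, so $\Gamma(\rho^*)\ge\rho^*/2$.

Conversely, if $u=(dn)^{2/3}$, then $\Gamma(\rho^*)\le d/\sqrt{\rho^*n}=\rho^*$. If $u=m$, every pair has $k\ge u/2$ or $h_s(k)\ge u/2$. In both cases $\Gamma(\rho^*)\le2\rho^*$.

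For the upper bound, apply Theorem 1 with $\omega=6\ell\rho^*\ge\sigma$. If this exceeds $1$, skip every user instead.

For the lower bound, let $\lambda$ be the learner's worst-case value of $\max(\mathrm{Reg},\mathrm{Gap})$, and assume $\lambda\le\rho^*$. Theorem 2 with $\rho=\max(\lambda,d/\sqrt n)$ gives $2\lambda+d/\sqrt n\ge c\rho^*$. It remains to show $\lambda\ge cd/\sqrt n$. This is the classical hypercube bound, which we check within our assumptions.

Give both groups $\mathbf 0$, the probes, and $[1,\mathbf z]$ for all $\mathbf z\in Q$. Take $v=1/4$, $\epsilon=p/(16\sqrt T)$ and a uniform $\mathbf w$. Read the arm $[1,\mathbf z]$ as the guess $\mathbf z$ for $\mathbf w$, and any other arm as a fixed guess. A round's regret is at least $2\epsilon$ times the fraction of wrong signs.

By (10) and the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_{\mathbf w},P_{\mathbf w^{(i)}})$ over $\mathbf w$ and $i$ is at most $\epsilon\sqrt T/p=1/16$. So the expected fraction of wrong signs is at least $15/32$ in every round. This gives $\lambda\ge15\epsilon/16\ge cd/\sqrt n$. ∎

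### 4.5 Parity in Expectation

The formal definition in [1] bounds $|\mathbb E\bar r^+-\mathbb E\bar r^-|$. Theorem 2 does not extend to this weaker quantity. The construction below borrows a device from exact simulation: compare an unknown number with a uniform variable, and refine the estimate only until the comparison is decided [18].

**Theorem 3.** *There is a learner with $|\mathbb E\bar r^s-V^*|\le6\sigma$ for both groups, every order and every instance.*

*Proof.* Treat each group $s$ separately. Draw $\xi$ uniformly from $[0,1]$, and put $X=V_{s'}-\xi V_s$. Probe until the estimate $V_{s'}(\hat{\boldsymbol\theta})-\xi V_s(\hat{\boldsymbol\theta})$ from $j$ probes exceeds $2\beta/\sqrt j$ in absolute value. If it is positive, serve all remaining users of $s$. Otherwise skip them all.

On $\mathcal E$, any decision has the sign of $X$. The number of probes is $N\le\min\{n_s,1+16\beta^2/X^2\}$. By (E1),
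$$\big|\bar r^s-V_s\mathbf 1\{X>0\}\big|\le\frac{NV_s}{n_s}+\sigma\le V_s\min\Big\{1,\frac{16\beta^2}{n_sX^2}\Big\}+2\sigma .$$
The first term on the right has mean at most
$$\int_{\mathbb R}\min\Big\{1,\frac{16\beta^2}{n_sx^2}\Big\}\,dx=\frac{16\beta}{\sqrt{n_s}}\le3\sigma .$$
Also $\mathbb E[V_s\mathbf 1\{X>0\}]=V^*$. Inequality (3) completes the proof. ∎

After probing, this learner gives a group everything or nothing. It meets the definition in expectation although individual runs can be very unequal.

## 5 Evaluation on Specific Orders

We evaluate (1) for equal groups and four orders. A *sorted* order presents one whole group and then the other. In the last two rows of Table 2, $b\le n/2$ is a positive number of alternating pairs of users.

*Table 2: The quantity $\rho+\Gamma(\rho)$, up to constant factors, for $d/\sqrt n\le\rho\le1$.*

| Order | General $\rho$ | At $\rho=d/\sqrt n$ |
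|---|---|---|
| alternating | $\rho$ | $d/\sqrt T$ |
| sorted | $\rho+d/\sqrt{\rho T}$ | $\sqrt d\,T^{-1/4}$ |
| $b$ pairs, then sorted | $\rho+d/\sqrt{\rho T+b}$ | $\min\{\sqrt d\,T^{-1/4},\ d/\sqrt b\}$ |
| sorted, then $b$ pairs | $\rho+\min\{d/\sqrt{\rho T},\ d^2/(\rho b)\}$ | $\min\{\sqrt d\,T^{-1/4},\ d\sqrt T/b\}$ |

To verify the table, note that a term of (1) with $k\ge n/2$ or $h_s(k)\ge n/2$ is at most $2\rho$. This covers every term in the first row. In the other rows it covers the group whose block comes second. For the group whose block comes first:

- In the second row, $h_s(k)=0$.
- In the third row, $h_s(k)=b$ for $k<n/2$.
- In the fourth row, $h_s(k)\ge n/2$ for $k\le b$, and $h_s(k)=0$ for $k>b$.

Thus, at the regret rate of LinUCB, mixing users at the start helps at least as much as mixing them at the end, up to logarithmic factors. By Corollary 2, regret $\tilde O(d\sqrt T)$ and reward difference $\tilde O(d/\sqrt T)$ are jointly attainable exactly when $m+(dT)^{2/3}=\tilde\Omega(T)$.

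In the ordering experiment of [1], 3,000 sorted users are followed by 2,000 shuffled ones. A constant fraction of that sequence is mixed, so it belongs to the easy regime. The experiment is consistent with our bounds, but its conclusion cannot be extended to all orders.

## 6 Conclusion

Under the assumptions of Section 4.1, the function $\Gamma$ determines the trade-off between regret and realized reward parity for every arrival order, up to logarithmic factors and an additive term of the order of the per-user regret. For equal groups, the joint rate moves from $d\sqrt T$ to $(dT)^{2/3}$ as the order approaches a sorted one. No choice of fairness penalty avoids this cost.

Several questions remain. The sharp dependence on $d$ uses exponentially many arms, although five arms per menu already suffice for the dependence on $T$ and the order. We have not determined the dependence on $d$ for small menus. We have also not determined the smallest reward difference once it falls below the per-user regret, where Theorem 1(b) gives only an upper bound. With more than two groups, one group could explore on behalf of two others, and (1) would have to account for this.
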